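\documentclass[reqno, a4paper, 11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{epigraph}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\acc}{\mathsf{acc}}

\title[Perfect Secrecy by Conversation]{
    Perfect Secrecy by Conversation \\[3pt]
    \small{An Undecidability Theorem}
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Alice wants Bob to learn a state $X$ with certainty, and an otherwise uninformed eavesdropper to learn nothing about it. When Alice knows Bob's side-information $Y$, a column-sum test says whether she can succeed. What if she has only a noisy signal of $Y$, and the two may talk in public? We prove that no algorithm decides, from the joint distribution of the state and the two signals, whether they can succeed. This holds on fixed, sufficiently large finite alphabets, and whether or not conversations must be finite.
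\end{abstract}

\maketitle

\begin{epigraphs}
    \qitem{``Begin at the beginning,'' the King said gravely, ``and go on till you come to the end: then stop.''}{Lewis Carroll}
\end{epigraphs}

\section{Introduction}
Alice observes a state $X$ and a signal $A$. Bob observes a signal $Y$. The three variables are finitely supported and may be correlated in any way. Alice and Bob talk, and every word is heard by Eve, who has no information of her own. They want Bob to end up certain of $X$, and Eve's belief about $X$ to end up where it began. This is the \textit{perfect secrecy} of \citet{shannon}.

\citet{cfg} settle the case $A=Y$. There the task is feasible exactly when $\sum_x P_{Y\mid X}(y\mid x)\le 1$ for every $y$, and only Alice needs to speak. Once $A\neq Y$, conversation matters. Suppose that $X$, $Y_0$ and $Y_1$ are independent fair bits, that Bob sees $(Y_0,Y_1)$, and that Alice sees $Y_X$. Alone she must fail: any message she sends in both states leaves some type of Bob unsure. But if Bob first announces $Y_0\oplus Y_1$, she learns $Y_0$ and can safely announce $X\oplus Y_0$. What condition on the joint distribution replaces the column sums?

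We find that \textit{no computable condition does}. On fixed, sufficiently large alphabets, it is undecidable whether Alice's problem has a solution. This remains so when Alice can guess $Y$ with any prescribed probability below one. No finite system of polynomial or entropy inequalities describes the solvable cases, and no computable function bounds the length of the conversations they need.

We build a distribution from a computer program. The intuition for why success requires running the program is as follows. Any acceptable final belief satisfies certain linear equations, which we control through the support of the distribution. Beliefs are martingales, so these equations hold after every message. They leave so little freedom that, with positive probability, the public belief must pass through the successive configurations of the program. If the program rejects its input, the conversation reaches a dead end.

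If the program accepts, we give an explicit conversation. Each message is a fair coin flip that either advances the program or moves the belief to an exit. From an exit, or from the accepting configuration, a bounded number of further messages delivers the state to Bob.

The difficulty is particular to a single, exact transmission. With many independent draws, vanishing error and an uninformed Eve, the optimal rate of secret-key agreement is the mutual information of the two parties' observations \citep{maurer,ac}. Exact key agreement has been studied for special distributions, notably deals of cards \citep{fw}. Recent work in economics keeps the assumption that the sender knows the receivers' information, and adds plausible deniability \citep{ckt} or many strategic receivers \citep{kmy}. \citet{antic} study conversations held in front of an observer.

The work closest to ours in method treats conversations as bimartingales \citep{ah86,ah03,plssz}. We borrow from Aumann and Hart both this representation and the pattern of their ``four frogs'' example, in which each move either ends play or hands it to the other player. That arbitrarily many rounds can be needed is known for cheap talk \citep{forges} and for secure computation \citep{bkmn23}. \citet{bkmn25} propose a decision procedure for secure computation, where the parties keep secrets from each other and every pair of inputs is possible; our argument depends on some pairs of signals being impossible. Simulating a machine by piecewise affine maps is standard \citep{kcg}, and other problems of information theory are known to be undecidable \citep{li}. Our main task is to make a bimartingale obey a machine when the only requirements are that Bob learns $X$ and Eve does not.

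\section{The Theorem}
Fix a finitely-supported distribution $P_{XAY}$. Alice observes $(X,A)$ and Bob observes $Y$.

\begin{definition}
A \textbf{conversation} assigns to each history of messages a speaker, a finite set of possible messages, and a distribution over that set for each observation of the speaker. Its transcript $Z$ is the whole sequence of messages. It is \textbf{finite} if it stops after a bounded number of messages.
\end{definition}

Infinite conversations are allowed, and then Bob and Eve both see the entire infinite transcript. The parties follow the rules they have agreed on; there are no incentive constraints.

\begin{definition}
A conversation satisfies \textbf{informativeness} if $X$ is almost surely a function of $(Y,Z)$. It satisfies \textbf{perfect secrecy} if $Z$ is independent of $X$. It \textbf{solves} $P_{XAY}$ if it satisfies both.
\end{definition}

These are the requirements of \citet{cfg}, applied to a transcript.

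A \textit{counter machine} is a finite program acting on finitely many counters, which hold nonnegative integers. An instruction either increments a counter and jumps, or tests a counter. A test jumps to one place if the counter is zero, and otherwise decrements it and jumps to another. The machine stops on reaching ``accept'' or ``reject''. The input $n$ is placed in the first counter, and the others start at zero. For any two disjoint recursively enumerable sets, some counter machine accepts exactly the first and rejects exactly the second \citep{minsky}.

\begin{theorem}\label{thm:main}
Given a counter machine $\M$ and a rational $\eta>0$, one can construct finite alphabets and distributions $P^0,P^1,P^2,\dots$ of $(X,A,Y)$ on them, with the following properties. The entries of $P^n$ are fixed polynomials in $4^{-n}$ with rational coefficients. Under $P^n$, the state $X$ is uniform and $Y$ can be guessed from $A$ with probability at least $1-\eta$. Moreover:
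\begin{enumerate}[label=(\roman*)]
\item if $\M$ rejects $n$, then no conversation, finite or infinite, solves $P^n$;
\item if $\M$ executes at least $K$ instructions on input $n$, then no conversation with fewer than $K$ messages solves $P^n$;
\item if $\M$ accepts $n$, then a finite conversation solves $P^n$.
\end{enumerate}
\end{theorem}

The proof uses three lemmas. The first restates the problem geometrically. The second expresses the machine by bi-affine equations. The third replaces those equations with equalities between the probabilities of disjoint events. The proof of the theorem then derives such equalities from informativeness and perfect secrecy.

A \textit{bimartingale} is a martingale of pairs of real vectors, one Alice's and one Bob's. It is defined on a tree of histories in which each history has finitely many successors and one mover, and only the mover's vector may change. It is finite if the tree is. A function is \textit{bi-affine} if it is affine in each player's vector separately. A bi-affine function of a bimartingale is a martingale.

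We describe distributions by bipartite graphs. The vertices are Alice's types $a$ and Bob's types $y$, and each edge has a weight $w(a,y)>0$; we put $w=0$ on other pairs. Alice's types are partitioned into \textit{rows}, one for each value of $X$, and an edge belongs to the row of its Alice end. A \textit{position} is a pair $(\alpha,\beta)$ of nonnegative vectors indexed by the two players' types. It gives the edge $(a,y)$ the \textit{mass} $\alpha(a)w(a,y)\beta(y)$. A position is \textit{final} if all rows have the same total mass, and no type of Bob has edges of positive mass in two different rows.

\begin{lemma}\label{lem:bim}
Let $(\alpha^0,\beta^0)$ be a strictly positive position whose rows have equal, positive mass. Draw $(A,Y)$ with probability proportional to mass, and let $X$ be the row of $A$. This distribution is solved by a conversation if and only if some bounded bimartingale of positions starts at $(\alpha^0,\beta^0)$ and almost surely has a final limit. In both directions, one message corresponds to one move.
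\end{lemma}

\begin{proof}
Given a conversation, let $R$ be the law of $(A,Y,Z)$ when its rules are applied to independent, uniformly drawn types. The probability of a history given $(a,y)$ is a function of $a$ times a function of $y$. So under $R$ the types are independent given any history, and a message changes only the posterior on the speaker's type. Hence
\[
\alpha(a)=\alpha^0(a)\frac{R(a\mid\text{history})}{R(a)},\qquad
\beta(y)=\beta^0(y)\frac{R(y\mid\text{history})}{R(y)}
\]
is a bounded bimartingale. By martingale convergence, the true joint law satisfies
\begin{equation}\label{eq:law}
\Pr(A=a,\,Y=y,\,Z\in dz)\ \propto\ \alpha_\infty(a)\,w(a,y)\,\beta_\infty(y)\,R(dz).
\end{equation}
Conversely, take a bounded bimartingale with law $R$. When Alice moves from $\alpha$, let type $a$ name a successor carrying $\alpha'$ with its transition probability times $\alpha'(a)/\alpha(a)$. Her rule is arbitrary if $\alpha(a)=0$. Let Bob do likewise. Then \eqref{eq:law} holds again. By \eqref{eq:law}, informativeness and perfect secrecy together say that the limit is $R$-almost surely final.
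\end{proof}

We now fix $\M$. Everything built below is computable from $\M$, and only the starting points depend on $n$.

\begin{lemma}\label{lem:machine}
There is a set $\V$ of pairs $(u,v)$, defined by the requirement that all coordinates lie in $[-2,2]$ and by finitely many rational bi-affine equations. There are distinguished coordinates $u_*$ and $v_*$, and points $z^n\in\V$ with $u_*=v_*=0$, whose coordinates lie in $[0,1]$ and are rational affine functions of $4^{-n}$. These satisfy the following.
\begin{enumerate}[label=(\alph*)]
\item Suppose a bimartingale in $\V$ starts at $z^n$ and almost surely reaches a point with $(u_*,v_*)\ne(0,0)$. Then $\M$ does not reject $n$. If $\M$ executes at least $K$ instructions, the bimartingale makes at least $K$ moves with positive probability.
\item If $\M$ accepts $n$, some finite bimartingale in $\V$, whose moves are fair coin flips, starts at $z^n$ and always ends with $|u_*|=|v_*|=2$.
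\end{enumerate}
\end{lemma}

\begin{proof}
{\bf(Construction)}. Encode counter values $n_1,\dots,n_g$ by $\chi=(4^{-n_1},\dots,4^{-n_g})$. Give each arc of the machine's flow chart an invertible affine map of $\mathbb{R}^g$, which acts on the relevant coordinate by
\[
\chi_i\mapsto \chi_i/4\ \ \text{(increment)},\qquad
\chi_i\mapsto 4\chi_i\ \ \text{(decrement)},\qquad
\chi_i\mapsto 5-4\chi_i\ \ \text{(zero branch)}.
\]
The correct arc updates the encoding correctly. The wrong branch of a test produces a coordinate of at least $4$.

Subdivide each arc into six, the first carrying the map and the others the identity. Add a start node with an identity arc into the first instruction. Ignoring directions, the result is bipartite and has no cycle of length less than six. Give one side to Alice and the other to Bob. The computation on input $n$ traces a directed walk $t_{-1},t_0,t_1,\dots$ from the start node $t_{-1}$, and attaches a vector $\chi^{k}\in(0,1]^g$ to each $t_k$.

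For each node $s$, its owner has coordinates $(\lambda_s,\xi_s)\in\mathbb{R}\times\mathbb{R}^g$. We require that each player's $\lambda$'s sum to one, and that
\[
\begin{aligned}
&\lambda_s\xi_t=\lambda_t(G\xi_s+\lambda_s\gamma)
&&\text{for each arc $s\to t$, with map $\chi\mapsto G\chi+\gamma$};\\[3pt]
&\lambda_s\lambda_t=0,\quad \lambda_s\xi_t=\lambda_t\xi_s=0
&&\text{for non-adjacent $s,t$ with different owners}.
\end{aligned}
\]
Call $s$ \textit{occupied} if $\lambda_s\neq0$, and then call $\xi_s/\lambda_s$ its \textit{data}. Each player occupies some node. Since the maps are invertible, the equations say three things:
\begin{itemize}
\item unoccupied nodes have $\xi_s=0$;
\item every occupied node of Alice's is adjacent to every occupied node of Bob's;
\item the data at two adjacent occupied nodes are related by the map of their arc.
\end{itemize}
There are no four-cycles. So if one player occupies two neighbors of $t$, the other occupies only $t$, and the data at $t$ are determined. A \textit{corner} is a point at which each player occupies one node. Let $z_k$ be the corner that occupies $t_{k-1}$ and $t_k$ with data $\chi^{k-1}$ and $\chi^k$.

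For each node $t$, put
\[
\theta_t=\sum_{s:\,t\to s}\lambda_s-\sum_{s:\,s\to t}\lambda_s .
\]
Write $\acc$ for the accepting node. An \textit{exit} is a point at which $\lambda_{\acc}=1$ or some $\theta_t=-3$. Now give Alice a coordinate $u_*$ and Bob a coordinate $v_*$. Each of the functions
\[
\theta_t+3,\qquad \lambda_{\acc}-1,\qquad u_*\pm2,\qquad v_*\pm2
\]
depends on one player's coordinates. For each such function $f$, give the \emph{other} player a coordinate $\tau_f$, and require $f\tau_f=0$. Require also that $u_*$ be the sum of Alice's $\tau$'s, and $v_*$ the sum of Bob's. This defines $\V$. We set all these extra coordinates to zero at each $z_k$, and let $z^n=z_0$.

{\bf(Necessity)}. Until an exit has been visited, all the $\tau$'s remain zero. Indeed, if they are zero at a point that is not an exit, then every $f$ is nonzero there, and the mover cannot change the functions that multiply his own $\tau$'s. So the bimartingale in (a) almost surely visits an exit.

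Suppose that with positive probability it reaches $z_k$ without having visited an exit. Write $s=t_{k-1}$ and $t=t_k$, and suppose that neither is equal or adjacent to $\acc$. Let $\V_t$ be the set of points at which $t$ is its owner's only occupied node and has data $\chi^k$. Define $\V_s$ likewise, with data $\chi^{k-1}$. Follow the bimartingale from $z_k$ until it first meets an exit or a different corner, which it almost surely does.

Up to that time it stays in $\V_s\cup\V_t$. A move from $z_k$ stays in one of these sets. At a point of $\V_t$ that is not a corner, the owner of $t$ cannot change his coordinates; the same goes for $s$. On $\V_s\cup\V_t$ we have $\lambda_{\acc}=0$. Also $\theta_{t'}=-3$ requires two occupied neighbors of $t'$, since every $|\lambda|\le2$. So the exits in $\V_t$ have $\theta_t=-3$, and those in $\V_s$ have $\theta_s=-3$.

Consider the affine function
\[
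\psi=\theta_s+\theta_t+\lambda_s+\lambda_t-2=
\begin{cases}
\theta_t+\lambda_s &\text{on }\V_t,\\
\theta_s+\lambda_t-2 &\text{on }\V_s.
\end{cases}
\]
It is zero at $z_k$. It is at most $-1$ at every possible stopping point, except for corners that occupy $t$ and a successor of $t$. By optional stopping, such a corner is reached with positive probability. So $t$ is not the rejecting node. The wrong branch of a test would put a coordinate outside $[-2,2]$, so the corner reached is $z_{k+1}$.

Now induct on $k$. A walk that meets a neighbor of $\acc$ accepts at its next step. So on a rejecting input the induction continues to the rejecting node, which is a contradiction. If $K\ge1$ instructions are executed, it continues at least to $z_{6K-1}$, which takes at least $K$ moves.

{\bf(Sufficiency)}. At $z_k$, let the owner of $t_{k-1}$ move to $z_{k+1}$ or to $2z_k-z_{k+1}$, with equal probability. Both points lie in $\V$, and the second is an exit, with $\theta_{t_k}=-3$. If $\M$ accepts, the last corner is also an exit. At an exit, one of the functions $f=\theta_t+3$ or $f=\lambda_{\acc}-1$ vanishes. Say Alice owns $\tau_f$; the other case is symmetric. She moves $(\tau_f,u_*)$ to $\pm(2,2)$. Then $f'=u_*\mp2$ vanishes, and Bob moves $(\tau_{f'},v_*)$ to $\pm(2,2)$.
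\end{proof}

For the next step we give each edge of a graph a \textit{label} from a finite set $\Omega$. A \textit{cell} is the set of all edges with a given label in a given row, when that set is nonempty. Write $\Omega_x$ for the set of labels in row $x$, and $\Omega_y$ for the set of labels at Bob's type $y$. We call the graph a \textit{sorting graph} if:
\begin{enumerate}[label=(S\arabic*)]
\item each cell is a complete bipartite graph;
\item distinct cells with the same label share no type of Bob;
\item $\Omega_x\cap\Omega_y$ is a singleton whenever $y$ has an edge in row $x$.
\end{enumerate}
A position is \textit{balanced} if, for each $\omega$, all cells labeled $\omega$ have the same mass. We denote that mass by $c_\omega$. A balanced position is \textit{sorted} if at most one $c_\omega$ is positive.

\begin{lemma}\label{lem:sort}
There are a sorting graph with rational weights, an integer $B$, and strictly positive balanced positions $\pi^n$, whose coordinates are rational affine functions of $4^{-n}$, with the following properties.
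\begin{enumerate}[label=(\alph*)]
\item If a bounded bimartingale of balanced positions starts at $\pi^n$ and almost surely has a sorted limit, then the conclusions of Lemma~\ref{lem:machine}(a) hold for it.
\item If $\M$ accepts $n$, some finite bimartingale of balanced positions starts at $\pi^n$ and always ends at a sorted position. Its coordinates are at most $B$ and its transition probabilities are at least $1/B$. Each label $\omega$ has an owner, and before the last three moves of any path only the owner's moves change $c_\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf(Construction)}. If $u$ has $L$ coordinates, encode it by the probability vector $p$ with the $2L$ entries $(2\pm u_l)/(4L)$. Let $I$ index these entries, and let $i_\pm\in I$ be the two that come from $u_*$. Encode $v$ by $q$ in the same way, with index set $J$ and $j_\pm\in J$. Write $|p|$ for the sum of the entries of $p$.

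Probability vectors $(p,q)$ encode a point of $\V$ exactly when they satisfy finitely many bi-affine equations: those defining $\V$, and those fixing the sum of each pair of entries. On probability vectors, every bi-affine function agrees with a bilinear form. Put $M_0(p,q)=|p||q|$, and add to it a small positive rational multiple of each of these forms in turn. We obtain bilinear forms $M_0,\dots,M_r$ with positive coefficients such that
\begin{equation}\label{eq:forms}
(p,q)\text{ encodes a point of }\V\iff M_h(p,q)=1\ \text{ for }h=0,\dots,r.
\end{equation}
Let $M_{r+1}(p,q)=p_{i_+}|q|$ and $H=\{0,\dots,r+1\}$.

Alice's types include copies $I_\bullet$ and $I_h$, $h\in H$, of $I$. Bob's include copies $J_\bullet$ and $J_h$, $h\in H$, of $J$. The first half of the graph has labels in the disjoint union of $H$ and $I$, and the following edges.
\begin{enumerate}[label=(E\arabic*)]
\item For each $h\in H$, edges labeled $h$ join $I_h$ to $J_\bullet$. Their weights are the nonzero coefficients of $M_h$.
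\item For each $i\in I$, every copy of $i$ is joined to its own new type of Bob, by an edge labeled $i$ of weight one.
\item For each of the three sets $S=H$, $S=I$ and $S=\{r+1,i_-\}$, there is a new type $y_S$ of Bob. For each $\omega\in S$, a new type of Alice is joined to $y_S$ by an edge labeled $\omega$ of weight one.
\end{enumerate}
The second half is the mirror image, with the players exchanged. Its labels form the disjoint union of a copy $H'$ of $H$ and of $J$. In particular, edges labeled $h'$ join $I_\bullet$ to $J_h$, using $M_h$ for $h\le r$ and the form $|p|q_{j_+}$ for $h=r+1$.

Each copy of $I$ is a row, and each other type of Alice is a row by itself. Conditions (S1) and (S2) are immediate. For (S3), row $I_h$ shares only the label $h$ with a type in $J_\bullet$, and row $I_\bullet$ shares only $h'$ with an adjacent type in $J_h$. For every other edge, its row or its Bob end carries a single label.

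If $(p,q)$ encodes a point of $\V$, define its \textit{standard position} as follows. Every copy of $I$ carries $p$, and every copy of $J$ carries $q$. In the first half, Bob's new types carry $1$. Alice's new types carry $1$, $p_{i_+}$ or $p_i$, according as their label is some $h\le r$, or $r+1$, or some $i\in I$. The second half is symmetric. This position is balanced, by \eqref{eq:forms}. Alice's vector is an affine function of $p$, and Bob's of $q$. Let $\pi^n$ be the standard position of $z^n$.

{\bf(Necessity)}. Call a balanced position \textit{regular} if:
\begin{itemize}
\item $c_0>0$;
\item all copies of $I$ carry the same vector, and so do all copies of $J$;
\item the normalizations $(p,q)$ of these two vectors encode a point of $\V$;
\item $c_i=c_0p_i$ and $c_j=c_0q_j$ for all $i\in I$ and $j\in J$.
\end{itemize}
Then $c_h=c_{h'}=c_0$ for $h\le r$, and $c_{r+1}=c_0p_{i_+}$. The position $\pi^n$ is regular, with $c_0=1$.

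We claim that if a regular position has $u_*=v_*=0$, then each of its successors with $c_0>0$ is regular. Suppose Bob moves. Zero coordinates of a nonnegative martingale stay zero, so he multiplies the mass of each edge by a factor that depends only on its Bob end.

If $q_j>0$, then $c_j>0$. By balance on the mirror image of (E2), every copy of $j$ is multiplied by the same factor as $c_j$. If $q_j=0$, then $c_j$ and all copies of $j$ stay zero. So the copies of $J$ remain equal. The equation $c_j=c_0q_j$ persists, because $c_0q_j$ is the coordinate of $j$ times the total of Alice's vector on $I_0$.

By balance on (E3), all $c_h$ with $h\in H$ are multiplied by one factor, and all $c_i$ with $i\in I$ by one factor. These two factors agree, because $c_{r+1}$ and $c_{i_-}$ are positive and are the masses of two edges at the same type of Bob. So $c_i=c_0p_i$ persists, and so does $c_h=c_0$ for $h\le r$. By \eqref{eq:forms}, the latter says that the new $(p,q)$ encodes a point of $\V$. When Alice moves the argument is the mirror image: the copies of $I$ remain equal, so $c_{0'}=c_0$, and $c_{0'}$ takes the place of $c_0$. This proves the claim.

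Reweight the law of the bimartingale by the bounded martingale $c_0$, and stop when $(u_*,v_*)\neq(0,0)$. Under the new law, $c_0$ and its limit are almost surely positive. So all positions up to and including the stopping time are regular. Read $p$ from $I_0$ and $q$ from $J_\bullet$. Then $c_0p$ and $c_0q$ are bilinear in the position, so the stopped process $(p,q)$ is a bimartingale under the new law. It encodes a bimartingale in $\V$.

On a path that never stops, the limit has $c_0=c_{0'}>0$, and so is not sorted. The process therefore stops almost surely, and Lemma~\ref{lem:machine}(a) applies.

{\bf(Sufficiency)}. Take the standard positions along the bimartingale of Lemma~\ref{lem:machine}(b). Only Alice changes the masses of labels in $H\cup I$, and only Bob those in $H'\cup J$. At the end $|u_*|=|v_*|=2$. So one of $c_{r+1},c_{i_-}$ is zero, and one of $c_{(r+1)'},c_{j_-}$ is zero.

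Suppose the labels are partitioned into $k$ classes so that, at each of a player's types, all edges of positive mass have labels in one class. Assign each type to that class, arbitrarily if it has no such edge. The player can then \textit{announce the class}: he draws a class uniformly, multiplies its types by $k$, and sets his other types to zero. This multiplies the masses of labels in the class by $k$ and sets the others to zero, so it preserves balance.

Three announcements finish the job.
\begin{enumerate}[label=\arabic*.]
\item Bob announces whether the label lies in $I$. His only type with labels both inside and outside $I$ is $y_{\{r+1,i_-\}}$, which now has at most one edge of positive mass.
\item Alice announces the label if it lies in $H\cup I$, and otherwise whether it lies in $H'$ or in $J$. If only labels in $I$ survived the first step, each of her types sees at most one label. If they were eliminated, $I_h$ sees only $h$, and $I_\bullet$ only labels in $H'$. Her type with the labels $(r+1)'$ and $j_-$ has at most one edge of positive mass, and each of her remaining types has all its labels in one class.
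\item Bob announces the label. If several labels survive, they lie all in $H'$ or all in $J$, and each of his types sees at most one of them.
\end{enumerate}
The position is now sorted, and we may take $B=|\Omega|^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf(Construction)}. We first pad the sorting graph of Lemma~\ref{lem:sort}. For each cell, add an isolated edge of weight one with the same label $\omega$, whose Alice end forms a new row. The result is still a sorting graph. Initially the Alice end carries $1$ and the Bob end carries $c_\omega$. Along the bimartingale of Lemma~\ref{lem:sort}(b), let the mover rescale his end so that the edge keeps mass $c_\omega$. Before the last three moves, the Bob end equals either $c_\omega$ or its initial value, and any move multiplies it by at most $B$. So all of Bob's coordinates and all the $c_\omega$ are bounded by a constant $B'$ that does not depend on $n$.

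Call the types and edges of the padded graph \textit{old}, and number its rows $1,\dots,N$. Say that row $x$ is \textit{active} at $\omega$ if $\omega\in\Omega_x$. For each $\omega$, arrange the active rows in a cycle that alternates between original rows and padding rows. If $\omega\in\Omega_y$, then by (S2) exactly one row has an edge labeled $\omega$ at $y$. Let $\nu(y,\omega)$ be the row that follows it in this cycle. If $\omega\notin\Omega_y$, let $\nu(y,\omega)=0$.

Now add a row $0$, which is active at no label. For each $x\in\{0,\dots,N\}$ and $\omega\in\Omega$, add a type $d_{x,\omega}$ of Alice to row $x$, and a type $e_{x,\omega}$ of Bob. Join them by an edge of weight one. Finally, add \textit{light} edges of weight $\varepsilon$ joining
\[
\begin{aligned}
&y\ \text{ to }\ d_{\nu(y,\omega),\omega} &&\text{for every old type $y$ of Bob and every $\omega$};\\[3pt]
&e_{x,\omega}\ \text{ to }\ d_{0,\sigma} &&\text{for every $x\geq1$ and all $\sigma\neq\omega$}.
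\end{aligned}
\]
Labels, cells and balance continue to refer to old edges only. By construction,
\begin{equation}\label{eq:one}
\text{for each $\sigma$, every type of Bob is adjacent to at most one of } d_{0,\sigma},\dots,d_{N,\sigma}.
\end{equation}

Fix an integer $T\ge2B'$. Given a balanced position of the old graph, let
\[
D_{x,\omega}=\begin{cases}T-c_\omega&\text{if $x$ is active at $\omega$},\\ T&\text{otherwise}.\end{cases}
\]
Given also positive numbers $\alpha(d_{x,\omega})$, define, first for $x\ge1$ and then for $x=0$,
\begin{equation}\label{eq:fill}
\beta(e_{x,\omega})=\frac{D_{x,\omega}}{\alpha(d_{x,\omega})}-\varepsilon\sum_{y}\beta(y),
\end{equation}
where $y$ ranges over the types joined to $d_{x,\omega}$ by light edges. Then the edges at $d_{x,\omega}$ have total mass $D_{x,\omega}$, and every row has mass $|\Omega|T$.

Let $m$ be the number of Bob's types, and take a positive rational $\varepsilon<1/(512m)$. Suppose Bob's old coordinates and the $c_\omega$ are at most $B'$, and every $\alpha(d_{x,\omega})$ lies in $[1/16,16]$. Then the first term of \eqref{eq:fill} lies in $[T/32,16T]$, and therefore $0<\beta(e_{x,\omega})\le16T$.

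Extend $\pi^n$ by $\alpha(d_{x,\omega})=1$ and \eqref{eq:fill}, and let $P^n$ be the distribution that Lemma~\ref{lem:bim} associates with this position. The total mass does not depend on $n$, so the entries of $P^n$ are rational polynomials in $4^{-n}$. The state is uniform. Old edges have probability at most $B'/T$, and light edges at most $16m\varepsilon$. On every other edge, $A=d_{x,\omega}$ and $Y=e_{x,\omega}$. We choose $T$ and $\varepsilon$ so that $B'/T+16m\varepsilon\le\eta$.

{\bf(Necessity)}. We show that every final position is balanced and sorted on the old graph. This is trivial if all rows have mass zero, so let them have mass $\mu>0$. We use the following consequence of finality:
\begin{equation}\label{eq:excl}
\text{if $y$ has positive mass in row $x$, then $\alpha(a)=0$ for all its neighbors $a$ outside row $x$.}
\end{equation}
Choose $\sigma$ with $\alpha(d_{0,\sigma})>0$. By \eqref{eq:excl}, a type of Bob with positive mass in a row $x\ge1$ is not adjacent to $d_{0,\sigma}$. So it is either $e_{x,\sigma}$ or an old type $y$ with $\sigma\in\Omega_y$.

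Let $x$ be active at $\sigma$, and consider an edge of positive mass in row $x$ whose Bob end $y$ is old. Then $\sigma\in\Omega_x\cap\Omega_y$. If the edge is old, its label is $\sigma$, by (S3). If it is a light edge at $d_{x,\omega}$, then also $\omega\in\Omega_x\cap\Omega_y$. Since the cycle of $\omega$ alternates, either $x$ or $y$ comes from the padding and carries a single label. So $\omega=\sigma$. It follows that all the mass of row $x$ lies in its cell labeled $\sigma$ or at $d_{x,\sigma}$. There are two cases.

\begin{enumerate}[label=\arabic*.]
\item Some cell labeled $\sigma$ has positive mass. Let $x'$ be the next row in the cycle. Then \eqref{eq:excl} gives $\alpha(d_{x',\sigma})=0$, so the cell of $x'$ has mass $\mu$. Going around the cycle, all cells labeled $\sigma$ have mass $\mu$.
\item No cell labeled $\sigma$ has positive mass. Then $\alpha(d_{x,\sigma})>0$ for every $x$ active at $\sigma$.
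\end{enumerate}
In both cases, each old $y$ with $\sigma\in\Omega_y$ has a neighbor with $\alpha>0$ in a row active at $\sigma$. In the first case this follows from (S1), and in the second the neighbor is $d_{\nu(y,\sigma),\sigma}$. By \eqref{eq:excl}, no row that is inactive at $\sigma$ has an old edge of positive mass. So the position is balanced and sorted, with $c_\sigma\in\{0,\mu\}$ and all other $c_\omega=0$.

Suppose now that a conversation solves $P^n$, and take the bimartingale of Lemma~\ref{lem:bim}. Its limit is almost surely balanced and sorted. The difference between the masses of two cells is a bounded martingale, so every position along the way is balanced too. Restrict the bimartingale to the graph of Lemma~\ref{lem:sort}. Part (a) of that lemma gives (i) and (ii).

{\bf(Sufficiency)}. Suppose $\M$ accepts $n$. We extend the padded bimartingale of Lemma~\ref{lem:sort}(b) to the new types. When Alice moves, she multiplies $\alpha(d_{x,\omega})$ by the factor by which $D_{x,\omega}$ changes. This leaves \eqref{eq:fill} unchanged. When Bob moves, he sets $\beta(e_{x,\omega})$ by \eqref{eq:fill}. In each case the new coordinates are affine functions of the mover's old coordinates, so we still have a bimartingale.

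Before the last three moves, $\alpha(d_{x,\omega})$ is either $1$ or the ratio of $D_{x,\omega}$ to its initial value, according to who owns $\omega$. Since $T/2\le D_{x,\omega}\le T$, it lies in $[1/2,2]$. Each further move multiplies it by a factor in $[1/2,2]$. So it stays in $[1/16,16]$, and \eqref{eq:fill} stays positive.

At the end, the old position is sorted; say $c_\omega=0$ for $\omega\neq\omega^*$. Alice makes one more move. She writes
\[
\alpha=\alpha^*+\sum_{\sigma\in\Omega}\alpha^\sigma,\qquad\text{where}\quad
\alpha^\sigma(d_{x,\sigma})=\frac{T-c_\sigma}{D_{x,\sigma}}\,\alpha(d_{x,\sigma})\quad(x=0,\dots,N)
\]
and $\alpha^\sigma$ vanishes elsewhere. She picks one of these $|\Omega|+1$ nonnegative summands uniformly, and multiplies it by $|\Omega|+1$.

Under $\alpha^\sigma$, every row has mass $T-c_\sigma$, so the position is final by \eqref{eq:one}. The remainder $\alpha^*$ is supported on old types, and on the types $d_{x,\omega^*}$ with $x$ inactive at $\omega^*$. Under it every row has mass $c_{\omega^*}$. If a type $y$ has old edges of positive mass, they are labeled $\omega^*$ and lie in one row, by (S2). Its only neighbor among the $d_{x,\omega^*}$ is then in an active row, and $\alpha^*$ vanishes there. Every other type of Bob has at most one edge of positive mass, by \eqref{eq:one}. So this position is final as well, and Lemma~\ref{lem:bim} gives (iii).
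\end{proof}

\begin{corollary}\label{cor:main}
Fix sufficiently large finite alphabets for $X$, $A$ and $Y$. Statements (a) and (b) hold whether or not conversations are required to be finite.
\begin{enumerate}[label=(\alph*)]
\item No algorithm decides whether a rational distribution $P_{XAY}$ is solvable.
\item The set of solvable distributions is not defined by any finite formula built from real constants, arithmetic, exponentials, logarithms, inequalities, logical connectives and quantifiers over real numbers.
\item Among rational distributions solvable by a finite conversation, no computable function of the distribution bounds the number of messages needed.
\end{enumerate}
\end{corollary}

\begin{proof}
Alphabets can be enlarged by symbols of probability zero, so we may use different machines for different parts. No algorithm separates the programs that halt with output $0$ from those that halt with output $1$. Let $\M$ accept the codes of the former and reject those of the latter. Parts (i) and (iii) of the theorem give (a). By part (ii), a bound as in (c) would bound the running time of every accepting computation of $\M$, and so would decide which inputs $\M$ accepts. This gives (c).

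For (b), let $\M$ accept the even numbers and reject the odd ones. Substitute the polynomials of the theorem into a supposed formula. The result defines a set of reals that contains $4^{-n}$ for every even $n$ and for no odd $n$. But every set of reals defined by such a formula is a finite union of points and intervals \citep{wilkie}.
\end{proof}

Part (b) rules out the usual form of an information-theoretic answer: finitely many entropy inequalities in auxiliary random variables of bounded cardinality.

The theorem needs both of our departures from \citet{cfg}. If Alice knows $Y$, she can generate Bob's messages herself, and their column sums decide the matter. If only Alice may speak, we can merge all transcripts that induce the same decoding rule for Bob. There are finitely many such rules, and feasibility becomes a linear program.

For a fixed finite tree of messages, the existence of a solution is a statement about finitely many polynomial inequalities, and so is decidable \citep{tarski}. The rational distributions solvable by a finite conversation can therefore be enumerated. By Theorem~\ref{thm:main}, $P^n$ is among them exactly when $\M$ accepts $n$. So solvability by a finite conversation is exactly as hard as the halting problem.

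\section{Conclusion}
Whether a public channel can stand in for a private one has a simple answer when the sender knows what the receiver knows. We have shown that the question is undecidable when she does not and the two may converse, even against an eavesdropper with no information of her own. An effective test for exact private communication must therefore restrict either the information structure or the conversation. Our construction uses a state that takes many values and is correlated with the signals, and it concerns exact informativeness and secrecy. We leave open the cases of a binary state, of a state independent of the signals, and of a single transmission with arbitrarily small error.

\end{document}
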